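# BOUNDS ON COVERAGE PROBABILITIES WITHOUT CONVEXITY: A SHARP PROBABILISTIC BORSUK–ULAM THEOREM

Claude

*Autonomous unpublished manuscript*

We show that $n$ i.i.d. random open subsets of the unit sphere in $\mathcal R^k$, none containing a pair of antipodal points, cover the sphere with probability at most that given by Wendel's formula for uniform hemispheres. We also find the least upper bound when some point belongs to each set with probability at most $\alpha$. The known bound on empirical likelihood coverage is the case of hemispheres. Our result extends it to regions based on nonlinear families of estimating functions.

**1. Introduction.** Let $X_1,\ldots,X_n\in\mathcal R^k$ be the values of a continuously distributed estimating function at the true parameter. An empirical likelihood ratio confidence region can contain that parameter only if the origin is interior to their convex hull. Equivalently, the open hemispheres $\{u:u\cdot X_i>0\}$ must cover the unit sphere.

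Tsao (2004) proved for $k\le2$ that this event is most likely exactly when $X/\|X\|$ is symmetric, in which case its probability is given by Wendel (1962). He conjectured the same for all $k$. For absolutely continuous $X$, the inequality in all dimensions is a theorem of Wagner and Welzl (2001). Hayakawa, Lyons and Oberhauser (2023) weakened the continuity assumption. These results rest on convex geometry.

This paper shows that convexity is not needed. The same bound holds when the hemispheres are replaced by arbitrary i.i.d. random open sets, provided that no set contains two antipodal points. The sets need not be connected or lie in a hemisphere, and no continuity or symmetry is required of their distribution. The Lusternik–Schnirelmann form of the Borsuk–Ulam theorem says that $k$ such sets never cover the sphere. We determine, for every $n>k$, the largest probability with which $n$ of them can. We also obtain a sharp quantitative form of the condition for equality.

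**2. Main results.** Let $S^{k-1}$ be the unit sphere in $\mathcal R^k$, $k\ge1$. If $g:S^{k-1}\to\mathcal R$ is continuous and odd, then $\{g>0\}$ is open and contains no antipodal pair. Every open set $A$ with no antipodal pair has this form, with $g(u)=\operatorname{dist}(u,A^c)-\operatorname{dist}(-u,A^c)$. We therefore work with functions, and say that $g_1,\ldots,g_n$ *cover* if
$$\max_{i\le n}g_i(u)>0\qquad\text{for all }u\in S^{k-1}.$$
For a random odd continuous function $g$, put
$$\alpha(g)=\inf_{u\in S^{k-1}}P\{g(u)>0\}\in[0,1/2].$$

To see the connection with empirical likelihood, let $Y_1,\ldots,Y_n$ be i.i.d. Let $m_u(Y,\theta)$, $u\in S^{k-1}$, be scalar estimating functions that are continuous and odd in $u$. Denote by $l_u(\theta)$ the empirical log likelihood ratio statistic for $m_u$, and define
$$\mathcal C_r=\Big\{\theta:\sup_u l_u(\theta)<r\Big\}.\tag{2.1}$$
When $m_u=u\cdot m$, the dual formula $l(\theta)=2\sup_\lambda\sum_i\log\{1+\lambda\cdot m(Y_i,\theta)\}$ shows that (2.1) is the usual region for $m$ [Owen (2001)]. A nonlinear example arises when $Y=(Y^{(1)},Y^{(2)},Y^{(3)})$ is a cluster and $m_u(Y,\theta)$ is the median of the three numbers $u\cdot(Y^{(j)}-\theta)$. The set on which this function is positive need not lie in any hemisphere.

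Write $g_i(u)=m_u(Y_i,\theta_0)$, and suppose that almost surely $g_1,\ldots,g_n$ have no common zero. Then $l_u(\theta_0)$ is finite only if some $g_i(u)$ is positive, so
$$P(\theta_0\in\mathcal C_r)\le P\{g_1,\ldots,g_n\text{ cover}\}.\tag{2.2}$$

Let $b(k,n)=0$ for $0\le n\le k$, and
$$b(k,n)=1-2^{-(n-1)}\sum_{i=0}^{k-1}\binom{n-1}{i}\qquad\text{for }n>k.$$
By Wendel (1962), this is the probability of covering when $g(u)=u\cdot X$, where $X$ gives no mass to hyperplanes through the origin and $X/\|X\|$ is symmetric. For $0\le\alpha\le1/2$, define
$$b(k,n,\alpha)=b(k,n)-\sum_{m=k+1}^{n}\binom nm(1-2\alpha)^m\alpha^{n-m}\,b(k,m).\tag{2.3}$$
We shall prove that (i) the right-hand side of (2.2) is at most $b(k,n,\alpha(g_1))$, and (ii) for no value of $\alpha$ can this bound be lowered.

For (i) we count the covering subfamilies of a fixed family, using three lemmas. Let $g_1,\ldots,g_N$ be odd continuous functions on $S^{k-1}$, and put
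$$R(u)=\{i:g_i(u)>0\}.$$
The subfamily indexed by $J$ covers exactly when $J$ meets every $R(u)$.

Linear forms $L_i(p)=\sum_{a=1}^s\xi_{ia}p_a$, $1\le i\le N$, will be called *generic* if their coefficients $\xi_{ia}$ are independent indeterminates over the field $\mathbb F_2$ with two elements. Let $K=\mathbb F_2(\xi)$. Denote by $I^{(s)}$ the homogeneous ideal of $K[p_1,\ldots,p_s]$ generated by the products
$$\prod_{i\in R(u)}L_i(p),\qquad u\in S^{k-1},$$
an empty product being $1$. Extending $K$ does not change the dimensions of the homogeneous parts of this ideal.

LEMMA 1. *If $N=k+2e$ for an integer $e\ge0$, then $I^{(k)}$ contains every homogeneous polynomial of degree $e$.*

PROOF. Write $I=I^{(k)}$. We construct a square matrix whose columns are the coefficient vectors of members of $I$ of degree $e$, and show that it is nonsingular.

We begin by putting the functions in general position. If $T\subset\{1,\ldots,N\}$ contains no $R(u)$, then $\max_{i\notin T}g_i$ is bounded below on the sphere by a positive number. There are finitely many such $T$. Hence, if the functions $G_i$ are uniformly close enough to the $g_i$, each set $\{i:G_i(x)>0\}$ with $x\in S^{k-1}$ contains some $R(u)$. In particular,
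$$\prod_{i:\,G_i(x)>0}L_i(p)\in I\qquad\text{for all }x\in S^{k-1}.\tag{2.4}$$
Take odd real polynomials $P_i$ close to $g_i$ on the sphere, and put
$$G_i(x)=P_i(x)+v_i\cdot x+t_i(1-\|x\|^2),\qquad \|x\|\le1,$$
with $v_i\in\mathcal R^k$ and $t_i\in\mathcal R$ small. Then (2.4) holds and each $G_i$ is odd on the sphere.

The vector $(x,1-\|x\|^2)$ never vanishes. By the parametric transversality theorem [Guillemin and Pollack (1974), Chapter 2], we may therefore choose the $v_i,t_i$ so that, for every nonempty index set $\rho$, zero is a regular value of $(G_i)_{i\in\rho}$ both on the ball and on the sphere. Let $Z_\rho$ be the set of common zeros in the closed ball of the $G_i$, $i\in\rho$. These sets have the following properties.

- If $|\rho|>k$, then $Z_\rho$ is empty.
- If $|\tau|=k$, then $Z_\tau$ is a finite subset of the open ball. Its size is odd, by Borsuk's (1933) theorem that a continuous map of the ball to $\mathcal R^k$ which is odd and nonzero on the boundary has odd degree.
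- If $|\rho|=k-1$, then $Z_\rho$ is a compact curve with boundary $Z_\rho\cap S^{k-1}$. Along it, each $G_i$ with $i\notin\rho$ vanishes exactly at the points of $Z_{\rho\cup\{i\}}$, and changes sign there.

Let $q=(q_1,\ldots,q_k)$ be a second set of variables. For $x$ in the ball, put
$$M_x(p,q)=\prod_{i:\,G_i(x)>0}L_i(p)\prod_{i:\,G_i(x)<0}L_i(q).$$
For $|\tau|=k$, let $D_\tau=\det(\xi_{ia})_{i\in\tau,\,1\le a\le k}$. For $|\rho|=k-1$, let $D'_\rho=\det(\xi_{ia})_{i\in\rho,\,2\le a\le k}$, with $D'_\emptyset=1$. The order of the rows is immaterial in characteristic two. Define
$$B(p,q)=\sum_{|\tau|=k}D_\tau\sum_{x\in Z_\tau}M_x(p,q).$$
This polynomial is homogeneous of degree $N-k=2e$.

Fix $\rho$ with $|\rho|=k-1$. The points of the sets $Z_{\rho\cup\{i\}}$, $i\notin\rho$, cut $Z_\rho$ into arcs and closed loops, on each of which $M$ is constant. On the two sides of $x\in Z_{\rho\cup\{i\}}$, its values are $M_xL_i(p)$ and $M_xL_i(q)$. Every arc has two ends, so adding the values over all ends of all arcs gives zero. That is,
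$$\sum_{x\in Z_\rho\cap S^{k-1}}M_x=\sum_{i\notin\rho}\ \sum_{x\in Z_{\rho\cup\{i\}}}M_x\,L_i(p+q).$$
Multiply by $D'_\rho$ and sum over $\rho$. Cofactor expansion gives
$$\sum_{i\in\tau}D'_{\tau\setminus\{i\}}L_i(p+q)=D_\tau\,(p_1+q_1),$$
and hence
$$(p_1+q_1)B(p,q)=\sum_{|\rho|=k-1}D'_\rho\sum_{x\in Z_\rho\cap S^{k-1}}M_x(p,q).\tag{2.5}$$

This identity has two consequences. First, $Z_\rho\cap S^{k-1}$ is invariant under $x\mapsto-x$, and $M_{-x}(p,q)=M_x(q,p)$ on the sphere. Thus $B(p,q)=B(q,p)$. Second, by (2.4), the right-hand side of (2.5) is zero in the ring $(K[p]/I)[q]$. Since $p_1+q_1$ is monic in $q_1$, multiplication by it is injective on that ring. Thus $B$ is zero there too.

Write $B=\sum c_{\mu\nu}p^\mu q^\nu$ in multi-index notation. We have shown that $c_{\mu\nu}=c_{\nu\mu}$ and that
$$\sum_{|\mu|=e}c_{\mu\nu}p^\mu\in I\qquad\text{whenever }|\nu|=e.$$
It remains to prove that $C=(c_{\mu\nu})_{|\mu|=|\nu|=e}$ is nonsingular.

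Each $Z_\tau$ has odd size, and determinants equal permanents in characteristic two. The product rule therefore gives
$$B(p,p)=\sum_{|\tau|=k}D_\tau\prod_{i\notin\tau}L_i(p)=\frac{\partial^k}{\partial p_1\cdots\partial p_k}\prod_{i=1}^NL_i(p).$$
By symmetry, the coefficient of $p^{2\mu}$ on the left is $c_{\mu\mu}$. On the right, it equals the coefficient of $\prod_ap_a^{2\mu_a+1}$ in $\prod_iL_i$. Hence
$$c_{\mu\mu}=\sum_{\pi}\ \prod_{i=1}^N\xi_{i,\pi(i)},\tag{2.6}$$
where $\pi$ ranges over the maps $\{1,\ldots,N\}\to\{1,\ldots,k\}$ that take each value $a$ exactly $2\mu_a+1$ times.

The sums (2.6) are nonempty sums of distinct squarefree monomials in $\xi$, and no monomial occurs for two different $\mu$. Squarefree monomials are linearly independent over the subfield of squares of $K$, which is generated by the $\xi_{ia}^2$. The $c_{\mu\mu}$ are thus linearly independent over this subfield. If $Cz=0$ for a vector $z$ over $K$, then symmetry and characteristic two give
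$$0=z^{T}Cz=\sum_\mu c_{\mu\mu}z_\mu^2,$$
and so $z=0$. $\square$

For integers $a,j\ge0$, define
$$H_a(j)=\binom{j+k}{k}-\binom{j-a+k}{k},$$
where the second term is taken to be zero if $j<a$.

LEMMA 2. *Let $d=N-k-1\ge0$, let $u_0\in S^{k-1}$ and let $a=|R(u_0)|$. Denote by $h_j$ the dimension of the degree $j$ part of $Q=K[p_1,\ldots,p_{k+1}]/I^{(k+1)}$. Then $h_j=0$ for $j>d$, and*
$$h_j\le H_a(\min\{j,d-j\})\qquad\text{for }0\le j\le d.$$

PROOF. The ideal contains a nonzero form of degree $a$ together with its multiples. Hence $h_j\le H_a(j)$ for every $j\ge0$. It is now enough to show that $h_j\le h_{d-j}$ for $j>d/2$, where parts of negative degree are zero.

Put $r=2j-d\ge1$. Write the points of $S^k$ as $(x,t)$ with $x\in\mathcal R^k$, and define $N+r$ odd continuous functions on $S^k$ by
$$\hat g_i(x,t)=\|x\|\,g_i(x/\|x\|)+t\quad(i\le N),\qquad \hat g_i(x,t)=-t\quad(N<i\le N+r).$$
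The first term in $\hat g_i$, $i\le N$, is zero at $x=0$. If $t<0$, the last $r$ functions are all positive. If $t\ge0$ and $x\ne0$, those indexed by $R(x/\|x\|)$ are positive. At $(0,1)$, the first $N$ are all positive.

Adjoin $r$ further generic forms and let $\Pi$ be their product. By the preceding observations, the ideal associated with the $\hat g_i$ is contained in $I^{(k+1)}+(\Pi)$. Since $N+r=(k+1)+2j$, Lemma 1, applied on $S^k$, shows that this ideal contains every form of degree $j$. Multiplication by $\Pi$ therefore maps the degree $j-r=d-j$ part of $Q$ onto its degree $j$ part. $\square$

LEMMA 3. *Let $k<n\le N$, with $d$ and $a$ as in Lemma 2. The number of $n$-element sets $J$ for which $(g_i)_{i\in J}$ cover is at most*
$$\sum_{j=0}^dH_a(\min\{j,d-j\})\binom{d-j}{n-k-1}.\tag{2.7}$$

PROOF. Use generic forms in $n+1$ variables, and let $Q'=K[p_1,\ldots,p_{n+1}]/I^{(n+1)}$. For each $n$-element set $J$, choose a nonzero common zero $p_J\in K^{n+1}$ of the $L_i$, $i\in J$. By genericity, $L_i(p_J)\ne0$ for $i\notin J$.

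If $J$ covers, it meets every $R(u)$, so $I^{(n+1)}$ vanishes at $p_J$. Evaluation at $p_J$ is then a linear functional on the degree $N-n$ part of $Q'$. These functionals are linearly independent, because for $|J'|=n$ the form $\prod_{i\notin J'}L_i$ is nonzero at $p_J$ exactly when $J'=J$. Thus the number of covering sets is at most the dimension of that part of $Q'$.

Setting the last $n-k$ variables equal to zero turns $Q'$ into the ring $Q$ of Lemma 2, over a larger field. Lift a homogeneous basis of $Q$ to $Q'$. By induction on the degree, the products of the lifts with monomials in those $n-k$ variables span $Q'$. The number of such monomials of degree $N-n-j$ is $\binom{d-j}{n-k-1}$. Lemma 2 now gives (2.7). $\square$

We can now prove (i).

THEOREM 1. *Let $n>k\ge1$, and let $g_1,\ldots,g_n$ be i.i.d. copies of any random odd continuous function $g$ on $S^{k-1}$. Then*
$$P\{g_1,\ldots,g_n\text{ cover}\}\le b(k,n,\alpha(g))\le b(k,n).\tag{2.8}$$
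*In particular, the probability can equal $b(k,n)$ only if $P\{g(u)>0\}=1/2$ for every $u$.*

PROOF. Extend the sample to an infinite i.i.d. sequence. Fix $u_0$ and put $\alpha=P\{g(u_0)>0\}$. Apply Lemma 3 to the first $N$ functions. The expected number of covering $n$-element subfamilies is $\binom Nn$ times the probability in (2.8). Also, $a/N\to\alpha$ almost surely as $N\to\infty$.

Uniformly in $0\le a\le N$ and $0\le j\le d$,
$$\frac{k!\,H_a(j)}{N^k}=\Big(\frac jN\Big)^k-\Big(\frac{j-a}N\Big)_+^k+O(N^{-1})$$
and
$$\frac{(n-k-1)!}{N^{n-k-1}}\binom{d-j}{n-k-1}=\Big(1-\frac jN\Big)^{n-k-1}+O(N^{-1}).$$
Divide (2.7) by $\binom Nn$, take expectations and use bounded convergence. With $w(y)=\min(y,1-y)$ and $c_n=n!/\{k!\,(n-k-1)!\}$, we obtain
$$P\{g_1,\ldots,g_n\text{ cover}\}\le c_n\int_0^1\big[w(y)^k-(w(y)-\alpha)_+^k\big](1-y)^{n-k-1}\,dy.\tag{2.9}$$

To evaluate the first term, split the integral at $1/2$. The incomplete beta formula gives
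$$\begin{aligned}c_n\int_0^1w(y)^k(1-y)^{n-k-1}\,dy&=P\{\mathrm{Bin}(n,1/2)\ge k+1\}+\binom{n-1}k2^{-n}\\&=P\{\mathrm{Bin}(n-1,1/2)\ge k\}=b(k,n).\end{aligned}\tag{2.10}$$

In the second term put $\beta=1-2\alpha$ and $y=\alpha+\beta s$. The term becomes
$$c_n\,\beta^{k+1}\int_0^1w(s)^k\{\alpha+\beta(1-s)\}^{n-k-1}\,ds.$$
Expand the last factor, and use (2.10) with $m$ in place of $n$ together with the identity $c_n\binom{n-k-1}{m-k-1}=c_m\binom nm$. The result is
$$\sum_{m=k+1}^n\binom nm\beta^m\alpha^{n-m}\,b(k,m).$$

Thus the right-hand side of (2.9) is $b(k,n,\alpha)$. The integral form shows that it is continuous and nondecreasing in $\alpha$. Taking the infimum over $u_0$ proves (2.8). Finally, the sum in (2.3) is positive when $\alpha<1/2$, which proves the last assertion. $\square$

Theorem 2 proves (ii), and identifies the cases of equality among linear functions.

THEOREM 2. *Let $n>k\ge1$.*

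(a) *For every $\alpha\in[0,1/2]$, the least upper bound on $P\{g_1,\ldots,g_n\text{ cover}\}$ over all $g$ with $\alpha(g)\le\alpha$ is $b(k,n,\alpha)$.*

(b) *Let $g(u)=u\cdot X$ for an arbitrary random vector $X$. The probability of covering equals $b(k,n)$ if and only if $X$ gives no mass to any hyperplane through the origin and $X/\|X\|$ is symmetric.*

PROOF. (a) The upper bound follows from Theorem 1 and monotonicity in $\alpha$. For $k=1$, (2.3) reduces to $1-\alpha^n-(1-\alpha)^n$. This is attained by $g(u)=uX$ with $P(X=-1)=\alpha=1-P(X=1)$.

Let $k\ge2$, $\beta=1-2\alpha$ and $0<\varepsilon<1$. Put $X^\varepsilon=(T,V)$, where $V$ is standard normal in $\mathcal R^{k-1}$ and, independently, $T$ equals $1,-1,\varepsilon$ with probabilities $\alpha,\alpha,\beta$. The direction $(-1,0,\ldots,0)$ shows that the corresponding linear function has $\alpha(g)\le\alpha$.

Obtain $\tilde X^\varepsilon$ from $X^\varepsilon$ by attaching an independent fair sign to the value $\varepsilon$. By Wendel's theorem, $n$ copies of $\tilde X^\varepsilon$ cover with probability $b(k,n)$. We compare the two coupled samples as $\varepsilon\to0$. Call an observation *small* if its first coordinate is $\pm\varepsilon$, and let $X_i^0$ be the common limit of $X_i^\varepsilon$ and $\tilde X_i^\varepsilon$.

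Let $E$ be the event that the origin of $\mathcal R^{k-1}$ is interior to the convex hull of the $V_i$ of the small observations, and that all other observations, if any, have the same first coordinate. Off $E$, almost surely, either both samples cover for all sufficiently small $\varepsilon$ or neither does. To see this, consider the inequalities $u\cdot X_i^0\le0$, $i\le n$.

- If their only solution is $u=0$, both samples eventually cover.
- If they can all be satisfied strictly, eventually neither sample covers.
- Otherwise, by Gordan's alternative, some minimal set of the $X_i^0$ has a vanishing positive combination. These vectors are orthogonal to a nonzero solution $u$, so there are at most $k$ of them. Almost surely, the only dependent sets of at most $k$ of the $X_i^0$ consist of exactly $k$ small observations, whose $V_i$ span $\mathcal R^{k-1}$. Hence $u$ lies on the first coordinate axis, and $E$ occurs.

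Now suppose that $E$ occurs, with $m$ small observations. For either sample, let $U$ be the set of nonzero $u=(u_1,v)$ having nonpositive inner product with every small observation. On $U$ we have $\|v\|\le c\,\varepsilon|u_1|$, where $c$ depends only on the $V_i$. For the sample $X^\varepsilon$, the set $U$ is nonempty and $u_1<0$ on it. For the sample $\tilde X^\varepsilon$, the small observations span $\mathcal R^k$ almost surely, so $U$ is convex. It is therefore empty, or lies in $\{u_1>0\}$, or lies in $\{u_1<0\}$. Rescaling the first coordinate shows that the alternative does not depend on $\varepsilon$.

If $m<n$, let $t=\pm1$ be the common first coordinate of the other observations. For sufficiently small $\varepsilon$, a sample fails to cover exactly when its set $U$ contains a point with $u_1t<0$. Thus $X^\varepsilon$ covers for exactly one value of $t$. The sample $\tilde X^\varepsilon$ covers for both values if its set $U$ is empty, and for exactly one value otherwise. If $m=n$, then $X^\varepsilon$ does not cover, while $\tilde X^\varepsilon$ covers exactly when its set $U$ is empty.

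Given the $m$ small indices, the small observations of $\tilde X^\varepsilon$ cover by themselves with probability $b(k,m)$, and this implies the convex hull condition in $E$. By bounded convergence, the difference between the two probabilities of covering tends to
$$\sum_m\binom nm\beta^m\alpha^{n-m}\,b(k,m).$$
This proves (a).

(b) Sufficiency is Wendel's theorem. Conversely, equality and Theorem 1 give $P(u\cdot X>0)=1/2$ for every $u$. Hyperplanes through the origin then have no mass. A distribution with this property that gives probability $1/2$ to every half-space bounded by such a hyperplane has $X/\|X\|$ symmetric [Rousseeuw and Struyf (2004)]. $\square$

**3. Concluding remarks.** By (2.2) and Theorem 1, no calibration of a region of the form (2.1) can have coverage above $b(k,n)$, as long as the $g_i$ almost surely have no common zero. Replacing linear combinations of $k$ estimating functions by a robust or otherwise nonlinear family therefore cannot raise the ceiling. This gives one answer to the question in Tsao (2004) about bounds for regions outside the usual estimating equation framework. Table 1 shows how much more is lost when a single direction is unbalanced.

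TABLE 1
*Values of $b(k,n,\alpha)$ for $n=4k$*

| $k$ | $\alpha=0.5$ | $\alpha=0.4$ | $\alpha=0.3$ | $\alpha=0.2$ | $\alpha=0.1$ |
|---|---|---|---|---|---|
| 1 | 0.8750 | 0.8448 | 0.7518 | 0.5888 | 0.3438 |
| 2 | 0.9375 | 0.9339 | 0.9049 | 0.8072 | 0.5570 |
| 3 | 0.9673 | 0.9669 | 0.9591 | 0.9107 | 0.7060 |

Lemma 3 also gives the exact ceiling for sampling without replacement from $N\ge k+3$ sets. If the negative term in $H_a$ is dropped, (2.7) is the number of faces with $N-n$ vertices of the cyclic $d$-polytope with $N$ vertices. The hemispheres of its Gale transform attain this number [see Ziegler (1995)].

Theorem 1 applies outside statistics as well. Let $\ell\ge2s$. Bárány's (1978) proof of Kneser's conjecture assigns to each intersecting family of $s$-subsets of $\{1,\ldots,\ell\}$ an open subset of $S^{\ell-2s}$ with no antipodal pair. These sets cover the sphere whenever the families together contain every $s$-subset. Hence $n$ i.i.d. random intersecting families contain every $s$-subset with probability at most $b(\ell-2s+1,n)$.

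We have not characterized all nonlinear $g$ that attain $b(k,n)$. The necessary condition in Theorem 1 is not sufficient. On the circle, take $g(\varphi)=\cos(M\varphi+W)$, with $M$ uniform on $\{1,3\}$ and $W$ an independent uniform angle. Then $\alpha(g)=1/2$, but three copies cover with probability $3/32<1/4=b(2,3)$.

Finally, we indicate what is borrowed. For hemispheres, the bound $b(k,n)$ is due to Wagner and Welzl (2001), whose proof also leads to the integral (2.10). Its finite version is the Gale dual of McMullen's (1970) upper bound theorem; see Welzl (2001). Counting faces through a graded ring is the method of Stanley (1975), and the evaluation points in Lemma 3 are those of Chung and Yao (1977).

For hemispheres in general position, the complements of the covering subfamilies, if there are any, form a simplicial sphere, and the Dehn–Sommerville equations give $h_j=h_{d-j}$. For general sets there is no such sphere, and Lemma 1 supplies the inequality that replaces these equations. That lemma is a statement of Lefschetz type, in the spirit of the Kalai–Sarkaria conjecture on embedded complexes [see Kalai (2002)] and the work of Adiprasito (2018). Proving nonsingularity through the anisotropy of a quadratic form in characteristic two is the idea of Papadakis and Petrotou (2020), who used it for simplicial spheres. The parity count along curves is of the kind used in Fan's (1952) lemma. The extra functions in Lemma 2 correspond to the familiar device of taking a join with the boundary of a simplex. To our knowledge, Theorem 1 for general sets is new.
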